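# Identifying Generic Independent Causal Mechanisms under Unknown Analytic Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

A degenerate mixture prior is meant to separate, without labels, the mechanisms that generate data from those that transform it. The guarantee of Wang et al. (2022) is one-sided, and we show that it does not follow from invertibility alone. We then prove a two-sided guarantee for modular generators, in which arbitrary smooth mechanisms are combined by an unknown real-analytic map. If the true mechanisms are generic and meet a rank condition, an invertible modular model of the data can merge mechanisms but cannot split or mix them. A model with the right number of mechanisms therefore recovers every latent block. Interactions may have any order, and mechanisms may be composed in sequence or shared between mixture components. Under a stronger rank condition, which one extra observed dimension can satisfy, no mechanism is split even when the latent variables are dependent and the learned model is not invertible.

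**Keywords:** Causal mechanisms, degenerate mixture, modular generator, identifiability

## 1. Introduction

Under the independent causal mechanisms (ICM) principle, data are produced by separate modules. In a collection of handwritten digits, one module draws a 4, another draws a 9, and a third rotates or thickens the result. A representation that keeps their inputs apart lets a predictor ignore changes in the third module.

Wang et al. (2022) model such data with a Gaussian mixture supported on a union of subspaces. Their Theorem 4 asserts that an invertible model recovers the latent variables of each data generating mechanism, uncontaminated by those of any other mechanism. Three ambiguities remain: permutations, transformations within a block, and leakage from the generating variables into the transforming variables. They leave sequential and shared mechanisms to future work.

Later guarantees without labels restrict the model in other ways. Some require piecewise affine generators (Kivva et al., 2022; Wu, 2026). Others require additive or polynomial interactions between blocks (Lachapelle et al., 2023; Brady et al., 2025; Matthes et al., 2025). Manring and Huang (2026) allow general analytic mixing, but need independent scalar sources whose densities have kinks. A transformation as simple as $x\mapsto L(z_T)x$, applied to the output of a smooth generating mechanism with Gaussian input, generally falls outside all three settings.

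We allow the mechanisms to be combined by any analytic map. The learner needs to know neither this map nor the output dimensions of the mechanisms. Identifiability comes from the mechanisms themselves: a learner that splits a mechanism forces it to solve a differential equation, and a generic mechanism solves none. Our contributions are as follows.

- We give a counterexample to the disentanglement asserted by Wang et al. (2022), so some additional hypothesis is necessary.
- We prove identifiability of generic modular models. This restores their conclusion, removes their third ambiguity, and covers sequential and shared mechanisms.
- We give a rank condition under which neither an invertible learner nor independent latent variables are needed. We show that it is necessary for local identification from the data manifold.

## 2. The Modular Generative Model with a Degenerate Mixture Prior

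### 2.1. Generative Model

**Latent Space** A model has $n$ mechanisms, and mechanism $l$ reads a latent block $z_l$ of positive dimension. Each sample is produced by an *activation set* $B\subseteq\{1,\dots,n\}$. The activation sets cover $\{1,\dots,n\}$, and none contains another. For any index set $B$, write
$$\mathcal Z_B=\{z: z_l=0\text{ for all }l\notin B\}.$$
The subspaces belonging to activation sets are the *components*, and their union is the latent space $\mathcal Z$.

Smooth means $C^\infty$, and analytic means real-analytic. A map on an arbitrary subset of Euclidean space is smooth if it extends smoothly near each point. It is *invertible* if it is a smooth bijection onto its image with smooth inverse. An invertible map on $\mathcal Z$ is thus an immersion on each component.

**Definition 1** *A smooth generator $g:\mathcal Z\to\mathbb R^D$ is **modular** if there are smooth feature maps $m_l$ with values in $\mathbb R^{b_l}$, and analytic couplings $F_B$ defined on open sets, such that for every activation set $B$,*
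$$g(z)=F_B\big(z,(m_l(z_l))_{l\in B}\big),\qquad z\in\mathcal Z_B.\tag{1}$$

The widths $b_l$ are arbitrary, and $F_B$ need not be injective. All analytic generators are modular. So are additive, bilinear and softmax-masked combinations of smooth feature maps.

**Network Couplings** A coupling has *type at most $\tau$* if, at each point, its partial derivatives of all orders generate a field of transcendence degree at most $\tau$ over $\mathbb Q$. Polynomials have finite type. So does every finite analytic network built from arithmetic operations and exp, tanh, sigmoid, softplus, SiLU or GELU units. Indeed, its derivatives are rational functions of the weights, the input and boundedly many numbers per unit.

### 2.2. A Degenerate Mixture Prior

The prior is $\sum_B\pi_B\mathcal N_B$, where $\pi_B>0$ and $\mathcal N_B$ is the standard Gaussian on the component $\mathcal Z_B$. We write $p_g$ for its image under $g$.

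**Running Example** The prior in Eq. (1) of Wang et al. (2022) has activation sets $\{G_i,T\}$ for $i=1,\dots,K_G$. We call it the *ICM prior*. On component $i$, their generator is
$$g(z)=M_T\big(M_{G_i}(z_{G_i}),z_T\big).$$
This is modular for arbitrary smooth $M_{G_i}$ whenever $M_T(x,t)=\Phi(x,t,m_T(t))$ with $\Phi$ analytic and $m_T$ smooth. An example is $M_T(x,t)=L(t)x+c(t)$ with arbitrary smooth $L$ and $c$, which describes warping, blurring and relighting. Sequences of such transformations are also modular.

## 3. Identifiability Analysis

### 3.1. Definition of Identifiability

Stars mark the true model. It has $n^*$ mechanisms with blocks $u_j\in\mathbb R^{d_j}$, and its generator $g^*$ is invertible with image $\mathcal X$. A learned model may have other block dimensions, activation sets and weights. If $g(\mathcal Z)\subseteq\mathcal X$, then
$$g=g^*\circ h,\qquad h=(g^*)^{-1}\circ g,$$
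and $h_j(z)$ is the true input of mechanism $j$ in the sample $g(z)$.

**Definition 2** *The model $g$ **keeps mechanism $j$ intact** if, on each learned component, $h_j$ is a function of at most one block $z_l$.*

Invertibility and equality of distributions do not ensure this.

**Proposition 3** *For the ICM prior, there is an analytic diffeomorphism $h$ of the ambient latent space that preserves each component and the prior, and for which $h_{G_1}$ depends on both $z_{G_1}$ and $z_T$ on the first component.*

For every true model, $g^*\circ h$ is then an invertible model of the same data in which $z_T$ changes a generating variable. This contradicts Theorem 4 of Wang et al. (2022) as it is explained and used there. Their proof assumes that a dependence of $h_{G_i}$ on $z_T$ within one component persists on the others. The assertion that $h$ permutes the components remains correct (Lemma 11).

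### 3.2. Identifiability of the Modular Model

Let $J^Nm(v)$ list the partial derivatives of $m$ at $v$ of orders $0,\dots,N$.

**Definition 4** *A smooth map $m$ is **analytically free** if it satisfies no equation $E(v,J^Nm(v))=0$ on a nonempty open set, where $N\ge0$ and $E$ is a nonzero analytic function on a connected open domain. It is **algebraically free** if, at a dense set of points, the positive-order partial derivatives of its coordinates are algebraically independent over $\mathbb Q$.*

Both properties are typical.

**Lemma 5** *(a) The analytically free maps form a residual subset of $C^\infty(\mathbb R^d,\mathbb R^b)$, under locally uniform convergence of all derivatives.*

*(b) If the coordinates of $m$ are independent stationary Gaussian processes with smooth paths and nonzero spectral densities, then $m$ is almost surely algebraically free. This includes the RBF kernel.*

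We must also exclude couplings that ignore a feature map. On a true component $\mathcal Z_A^*$ with $j\in A$, let $Q_j(u)$ be the Jacobian of $F_A^*$ with respect to the argument occupied by $m_j^*(u_j)$.

**Definition 6** *Mechanism $j$ is **visible** if, on a dense subset of each component $\mathcal Z_A^*$ with $j\in A$, some column of $Q_j$ lies outside the column span of $(\partial g^*/\partial u_k)_{k\in A}$. It is **active** if the same holds with $k$ ranging over $A\setminus\{j\}$.*

If $u_j$ enters only through $m_j^*$, then $j$ is automatically active, because $\partial g^*/\partial u_j=Q_jDm_j^*$ and $g^*$ is an immersion. Visibility holds whenever the rank of $Q_j$ exceeds the dimension of the component. One extra observed coordinate can also suffice: for any smooth scalar features, $g^*(u)=(u,\sum_jm_j^*(u_j))$ is invertible and all its mechanisms are visible.

We can now state the ***main result***.

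**Theorem 7** *Let $g^*$ be modular and invertible with image $\mathcal X$, and let $g$ be modular with $g(\mathcal Z)\subseteq\mathcal X$. Consider these conditions on a true mechanism $j$.*

- ***(G)** Either $m_j^*$ is analytically free, or it is algebraically free and the couplings of both models have finite type.*
- ***(S)** Mechanism $j$ is visible, and $g$ carries some distribution with support $\mathcal Z$ to a distribution absolutely continuous with respect to $p_{g^*}$.*
- ***(D)** Mechanism $j$ is active, $g$ is invertible with image $\mathcal X$, and $p_g=p_{g^*}$.*

*(a) If $j$ satisfies (G) and one of (S) and (D), then $g$ keeps $j$ intact.*

*(b) Suppose every true mechanism satisfies the hypotheses of (a), and $g$ is invertible with image $\mathcal X$. Then there are a partition of the true mechanisms into nonempty sets $C_1,\dots,C_n$ and diffeomorphisms $\varphi_l$ such that*
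$$(h_j(z))_{j\in C_l}=\varphi_l(z_l)\qquad\text{for all }z\in\mathcal Z.\tag{2}$$
*The map $B\mapsto\bigcup_{l\in B}C_l$ is a bijection between learned and true activation sets. In particular $n\le n^*$, and if $n=n^*$, every block is recovered up to relabeling and a diffeomorphism. If $p_g=p_{g^*}$, each $\varphi_l$ preserves the standard Gaussian, and it equals $\pm\mathrm{id}$ when $z_l$ is scalar.*

The proof is in Appendix A.3. The exceptional feature maps do not depend on the couplings, which may be chosen adversarially after the features are drawn. Condition (S) covers any environment that reweights the true latent distribution by a density, including one that makes the blocks dependent or shrinks their support. It places no restriction on the learner's latent dimension.

For the ICM prior we obtain the following.

**Corollary 8** *Let $g$ and $g^*$ be invertible modular models with the ICM prior, $K_G\ge2$, a common image, and $p_g=p_{g^*}$. If each $G_i$ is active and satisfies (G), there are a permutation $\sigma$ and diffeomorphisms $\varphi_i$ with*
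$$h_{G_{\sigma(i)}}(z)=\varphi_i(z_{G_i})\qquad\text{for all }z\in\mathcal Z.$$
*If $T$ is also active and satisfies (G), then $h_T(z)=\psi(z_T)$ for one diffeomorphism $\psi$ common to all components.*

The first statement restores the conclusion of Wang et al. (2022) and needs no genericity of $M_T$. The second removes their leakage ambiguity.

The ambiguity left in (2) is unavoidable. For every $h$ of that form, $g^*\circ h$ is modular, since $\varphi_l$ can be absorbed into the $l$-th feature map. Proposition 3 shows that modularity of $g$ cannot be dropped. Applied to an analytic $g^*$, it shows that (G) cannot be dropped either.

Under visibility, our proof needs only an open patch of the data manifold (Lemma 12). For that local statement, visibility is also necessary.

**Proposition 9** *Let $g^*$ be invertible and modular, with analytically free feature maps. Suppose the visibility condition for $j$ fails on a component $\mathcal Z_A^*$ with $j\in A$ and $|A|\ge2$. Then there is a diffeomorphism $h$ between nonempty open subsets of $\mathcal Z_A^*$ such that $g^*\circ h$ has the form (1) with the same blocks, while $h_j$ depends on two blocks.*

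### 3.3. Comparison to Other Identifiability Results

**Mixture Priors** Kivva et al. (2022) identify Gaussian mixture latents up to an affine map when the generator is piecewise affine. Wu (2026) develops this setting through symmetry breaking, and Xu et al. (2026) treat degenerate components. We consider smooth, nonparametric mechanisms, for which affine recovery of a multidimensional block is impossible.

**Restricted Interactions** The closest results concern additive decoders (Lachapelle et al., 2023), interactions of order at most two (Brady et al., 2025), and interactions of any fixed order (Matthes et al., 2025). These generators are additive up to a polynomial, so they are modular with a polynomial coupling. Their theorems confine the learner to the same interaction order, require it to be at least locally invertible, and impose rank conditions on higher derivatives. For example, the condition of Lachapelle et al. forces $D\ge\sum_j\big(d_j+d_j(d_j+1)/2\big)$.

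For generic mechanisms, Theorem 7 allows arbitrary analytic interactions in both models, permits $D=1+\sum_jd_j$, and in part (a) covers learners that are nowhere locally invertible. The earlier theorems need only finite smoothness and cover some nongeneric mechanisms, so they are not special cases of ours. Our local-to-global step and the merging statement (2) have counterparts in Matthes et al. (2025).

**Analytic Mixing** Manring and Huang (2026) exploit the fact that an analytic diffeomorphism cannot hide kinks in source densities. The first alternative in (G) rests on a related contrast. Here, however, all maps are smooth, blocks may be multidimensional and dependent, and the coupling may discard most of the information in the features. The second alternative also allows analytic mechanisms.

## 4. Consequences for Model Architecture and Self-supervised Training

Wang et al. (2022) use self-supervision to enforce invertibility. For generic visible mechanisms, Theorem 7 shows that a modular architecture already prevents splitting. Invertibility then supplies the one-to-one correspondence in (2).

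The theorem suggests giving each block an expressive branch and limiting the size of the coupling network. With such a limit, finitely parametrized mechanisms suffice.

**Corollary 10** *Given bounds on the latent dimensions, widths and coupling types of both models, there is an $N$ such that Theorem 7 holds when algebraic freeness is required only for derivatives of orders $1,\dots,N$. For each degree at least $N$, almost every polynomial feature map meets this requirement.*

## 5. Related Work

**Nonlinear ICA and Disentanglement** Proposition 3 adapts the measure-preserving constructions of Hyvärinen and Pajunen (1999) to a union of subspaces. Other ways to exclude them include auxiliary variables (Khemakhem et al., 2020), Jacobian sparsity (Matthes et al., 2025) and Jacobian orthogonality (Simon et al., 2026). We use none of these assumptions.

**Superpositions of Functions** Deriving differential equations from a representation by functions of fewer variables goes back to work on Hilbert's thirteenth problem (Ostrowski, 1920). Our linearized equation is a linear superposition in the sense of Vitushkin and Henkin (1967). Field derivations are a standard tool for studying algebraic independence, as in Ax (1971). Lemma 5(a) is related to the generic transcendence of smooth functions studied by Le Gal (2010). Our contribution is to apply these ideas when the coupling and the change of coordinates are both unknown.

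## 6. Conclusion and Future Work

A degenerate mixture prior identifies the mixture components but not the mechanisms within them. Generic mechanisms become identifiable once they are composed analytically, even if the composition is unknown.

Our results are exact population statements. They give no finite-sample rates and do not cover ReLU couplings. Stability bounds for couplings of limited size are a natural next question.

## Appendix A. Proofs

Throughout, $\gamma(z)=\exp(-|z|^2/2)$.

### A.1. Proof of Proposition 3

Let $a$ and $t$ be the first coordinates of $z_{G_1}$ and $z_T$. Put $\rho=e^{-(a^2+t^2)/2}$ and
$$W=\rho\,\big(-a^2t\,\partial_a+(a^3-a)\,\partial_t\big).$$
This field is bounded and analytic, so its flow $h^\varepsilon$ consists of analytic diffeomorphisms. It is tangent to the first component and vanishes on the others.

With $S=a^2\rho^2/2$, we have $\rho W=(\partial_tS)\partial_a-(\partial_aS)\partial_t$, which has zero divergence. The flow therefore preserves the Gaussian on the first component, and hence the prior.

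At $(a,t)=(1,0)$, the $a$-coordinate of $h^\varepsilon$ has $a$-derivative $1+O(\varepsilon)$ and $t$-derivative $-\varepsilon e^{-1/2}+O(\varepsilon^2)$. Both are nonzero for small $\varepsilon>0$. ∎

### A.2. Proof of Lemma 5

**(a)** Suppose $m$ satisfies an equation $E=0$ as in Definition 4, with $N$ minimal. After shrinking, the domain of $E$ is a box. Call the variables representing derivatives of order $N$ the *top variables*.

Suppose all partial derivatives of $E$ in the top variables vanish along the graph of $J^Nm$. By analyticity, the equation still holds when these variables are replaced by any constants in the box. Suitable constants give a nonzero equation of order $N-1$. For $N=0$, they give a nonzero analytic function of $v$ that vanishes on an open set. Both are impossible.

Replacing $E$ by one of its derivatives, we may therefore assume that it vanishes on the graph, while its derivative in some top variable $\partial^\alpha m_i$ is nonzero at the graph point over some rational $v$. For some integer $c$, this derivative has modulus at least $1/c$, and $|\partial^\beta E|\le c^{|\beta|+1}|\beta|!$ at that point for all $\beta$.

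Differentiate the equation $k\ge1$ times in $v_1$. The result is a polynomial of degree at most $k$ in the derivatives of $m$, with coefficients given by derivatives of $E$. The variable $\partial_1^k\partial^\alpha m_i$ occurs only linearly, with the nonzero coefficient above. Thus
$$|\partial_1^k\partial^\alpha m_i(v)|\le\kappa(c,N,k)\,(1+r_k(m))^k\qquad\text{for all }k\ge1.\tag{3}$$
Here $r_k(m)$ is the largest modulus of the other entries of $J^{N+k}m(v)$, and $\kappa$ does not depend on $E$ or $m$.

There are countably many choices of $(v,\alpha,i,c)$, and for each, (3) defines a closed set. We show that this set has empty interior. Given $r$, choose $k\ge1$ with $N+k>r$, and write $\partial^\beta=\partial_1^k\partial^\alpha$. Let $\chi$ be a smooth compactly supported function equal to one near zero. Add to $m_i$ the function
$$x\mapsto\delta^{-1/2}(x-v)^\beta\chi\big((x-v)/\delta\big).$$
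Its $C^r$ norm tends to zero with $\delta$. Its only nonzero derivative at $v$ is $\partial^\beta$, with value $\beta!\,\delta^{-1/2}$. So (3) fails for small $\delta$. The maps that are not analytically free thus lie in a countable union of nowhere dense sets.

**(b)** For a coordinate with spectral density $S$, a nontrivial combination $\sum c_\alpha\partial^\alpha m_i(v)$ has variance
$$\int\Big|\sum c_\alpha(\mathrm i\omega)^\alpha\Big|^2S(\omega)\,d\omega>0.$$
Every finite list of distinct derivatives at $v$ therefore has a joint density, and a nonzero polynomial in them vanishes with probability zero. Take the union over all rational $v$ and all nonzero polynomials over $\mathbb Q$. ∎

### A.3. Proof of Theorem 7

We first match the components, then prove a local version of (a), and finally make it global.

**Lemma 11** *If $g$ and $g^*$ are invertible with the same image, then $h$ maps each learned component diffeomorphically onto a true component, and this correspondence is bijective. The derivative at $0$ of a smooth extension of $h$ is injective.*

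**Proof** Both $h$ and $h^{-1}$ extend smoothly near each point. Differentiating $h^{-1}\circ h=\mathrm{id}$ along the components through $z$ shows that $Dh(z)$ is injective on their sum. At $z=0$, this sum is the whole ambient space.

Points lying in exactly one component form an open dense subset of either latent space, and $h$ is a homeomorphism. So for a dense set of $z\in\mathcal Z_B$, both $z$ and $h(z)$ lie in exactly one component. At these points, $h$ is a local diffeomorphism between components, and $Dh(z)\mathcal Z_B$ is the true component containing $h(z)$.

The subspace $Dh(z)\mathcal Z_B$ varies continuously on the connected set $\mathcal Z_B$, and there are finitely many components. It is therefore a fixed $\mathcal Z_A^*$, and $h(\mathcal Z_B)\subseteq\mathcal Z_A^*$. Symmetrically, $h^{-1}$ maps each true component into a learned one. Since no component contains another, these inclusions are equalities. ∎

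**Lemma 12** *Let $U\subseteq\mathcal Z_B$ be open, and let $h:U\to\mathcal Z_A^*$ be a smooth submersion with $g=g^*\circ h$. Let $j\in A$ satisfy (G). Assume either that*

*(i) $j$ is visible, or that*

*(ii) $j$ is active, the two components have equal dimension, and $\gamma=c\,(\gamma\circ h)\det Dh$ on $U$ for a constant $c$.*

*Then at each point of $U$, at most one $l\in B$ has $\partial h_j/\partial z_l\ne0$.*

To prepare the proof, identify $\mathcal Z_B$ with $\mathbb R^e$ and drop the subscripts on the couplings. Define the residuals
$$R_1=F^*\big(h,(m_k^*\circ h_k)_k\big)-F\big(z,(m_l(z_l))_l\big),\qquad R_2=c\,(\gamma\circ h)\det Dh-\gamma.$$
Let $R=R_1$ under (i), and $R=(R_1,R_2)$ under (ii). In both cases $R\equiv0$.

A *variation* replaces $h,m_k^*,m_l$ by $h+\varepsilon\eta$, $m_k^*+\varepsilon\mu_k^*$, $m_l+\varepsilon\mu_l$, where the added maps are smooth. Let $\dot R$ be the derivative of the residual at $\varepsilon=0$. Writing $L_l$ for the Jacobian of $F$ in its $l$-th feature argument, we have
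$$\dot R_1=\sum_k(Q_k\circ h)(\mu_k^*\circ h_k)-\sum_lL_l\,\mu_l(z_l)+(Dg^*\circ h)\eta.\tag{4}$$
Under (ii), put $v=(Dh)^{-1}\eta$. Jacobi's formula and $R_2=0$ give
$$\dot R_2=\gamma\,\big[v\cdot\nabla\log(\gamma\circ h)+v\cdot\nabla\log|\det Dh|+\operatorname{div}v\big]=\operatorname{div}(\gamma v).\tag{5}$$

Genericity enters only through the next lemma. It says that almost any variation of $m_j^*$ can be compensated to arbitrarily high order.

**Lemma 13** *In this setting there is an integer $\tau\ge0$ with the following property. For every $N\ge1$ and every nonempty open $U_0\subseteq U$, there are a point $z^0\in U_0$ and a subspace $H$, of codimension at most $\tau$ among the $N$-jets at $h_j(z^0)$ with value zero, such that every $\mu_j^*$ with jet in $H$ belongs to a variation satisfying $J^{N-1}\dot R(z^0)=0$.*

**Proof** Put
$$\Gamma(z)=\Big(z,\ J^Nh(z),\ \big(J^Nm_k^*(h_k(z))\big)_k,\ \big(J^Nm_l(z_l)\big)_l\Big).$$
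By the chain rule, $J^{N-1}R=E\circ\Gamma$ for an analytic map $E$. The same $E$ relates the varied quantities $R_\varepsilon$ and $\Gamma_\varepsilon$.

*Reduction.* It suffices to find a vector $Y\in\ker DE(\Gamma(z^0))$ whose entry for the value of $h_j$ is zero and whose entry for $J^Nm_j^*$ is the jet of $\mu_j^*$. To see this, let $\dot z$ be the $z$-entry of $Y$. Choose a polynomial $\eta$, and then polynomials $\mu_l$ and $\mu_k^*$ for $k\ne j$, so that
$$\frac{d}{d\varepsilon}\Big|_{0}\Gamma_\varepsilon(z^0+\varepsilon\dot z)=Y.$$
This is possible because each jet entry on the left equals the jet of the corresponding added map plus a term caused by the motion of its base point. For $m_j^*$, the base point has zero velocity, so the given $\mu_j^*$ already fits. Since $R\equiv0$,
$$0=DE\cdot Y=\frac{d}{d\varepsilon}\Big|_{0}J^{N-1}R_\varepsilon(z^0+\varepsilon\dot z)=J^{N-1}\dot R(z^0).$$

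*Analytically free case.* Among embedded analytic submanifolds of the domain of $E$ that contain $\Gamma(U_1)$ for some nonempty open $U_1\subseteq U_0$, choose one, $\Sigma$, of least dimension. After shrinking $\Sigma$ and $U_1$, we may assume that $\Sigma$ is a coordinate ball.

We claim that an analytic function on $\Sigma$ that vanishes on $\Gamma(U_1)$ is zero. Otherwise, some partial derivative of it is nonzero somewhere on $\Gamma(U_1)$. Taking one of least order, we obtain a function that vanishes on $\Gamma(U_1)$ and has nonzero gradient at a point of that set. Near this point, its zero set is a smaller admissible submanifold, which is a contradiction.

In particular $E|_\Sigma=0$, so the tangent spaces of $\Sigma$ lie in $\ker DE$. Let $\mathrm{pr}:\Sigma\to\mathbb R^p$ be the projection onto the entries $(h_j,J^Nm_j^*)$. Applying the claim to a minor shows that $\mathrm{pr}$ attains its maximal rank at some $\Gamma(z^0)$ with $z^0\in U_1$.

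If this rank were less than $p$, the analytic constant rank theorem would place $\mathrm{pr}(\Gamma(z))$ in an analytic hypersurface for all $z$ near $z^0$. Since $h_j$ is an open map, this contradicts analytic freeness. So $D\mathrm{pr}$ is surjective at $\Gamma(z^0)$. Every required $Y$ exists, and we take $\tau=0$.

*Algebraically free case.* Since $h_j$ is open, we can choose $z^0\in U_0$ such that the positive-order derivatives of $m_j^*$ at $h_j(z^0)$ are algebraically independent. Let $\mathbb K\subseteq\mathbb R$ be the field generated by:

- all derivatives of $F$ and $F^*$ at their arguments corresponding to $z^0$;
- the coordinates of $z^0$ and $h(z^0)$, the values of $\gamma$ at these points, and $c$ if present.

If the couplings have types at most $\tau_F$ and $\tau_{F^*}$, then $\mathbb K$ has transcendence degree at most
$$\tau=\tau_F+\tau_{F^*}+2e+3.\tag{6}$$

Freeze the order-zero entries of $\Gamma$, including $z$, at their values at $z^0$. Then $E$ is a polynomial map over $\mathbb K$ in the remaining entries. Let $\delta:\mathbb R\to\mathbb R$ be a derivation that vanishes on $\mathbb K$. Define $Y$ to be zero in the order-zero entries, and obtain its other entries by applying $\delta$ to those of $\Gamma(z^0)$. The Leibniz rule gives
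$$DE\cdot Y=\delta\big(E(\Gamma(z^0))\big)=0.$$

By additivity of transcendence degree, removing at most $\tau$ of the positive-order entries of $J^Nm_j^*(h_j(z^0))$ leaves a family algebraically independent over $\mathbb K$. In characteristic zero, arbitrary values on such a family extend to a derivation that vanishes on $\mathbb K$ (Lang, 2002, Chapter VIII, §5). These derivations form a real vector space. The jets they produce therefore form a subspace $H$ of codimension at most $\tau$. ∎

**Proof of Lemma 12** Suppose two blocks have $\partial h_j/\partial z_l\neq0$ at some point, and hence on an open set. We construct a differential operator that detects variations of $m_j^*$ and annihilates all other variations, contradicting Lemma 13.

*Step 1: choosing a direction.* Since $h$ is open, this open set contains a point $\bar z$ whose image satisfies the rank condition in Definition 6. Choose a coordinate vector $w$ such that $\zeta=(Q_j\circ h)w$ witnesses the condition at $\bar z$. There are two cases.

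- Case 1: $\zeta(\bar z)\notin\operatorname{im}Dg^*(h(\bar z))$.
- Case 2: (ii) holds, and $\zeta(\bar z)=Dg^*(h(\bar z))\,a$ for a vector $a$ with $a_j\ne0$.

Choose $\xi\in\mathbb R^{d_j}$ and put $s=\xi\cdot h_j$. We require that, for each $l\in B$, the function $s$ has a nonzero derivative at $\bar z$ in some block other than $l$. In Case 2 we also require $\xi\cdot a_j\ne0$. Each requirement excludes a proper subspace, so a suitable $\xi\ne0$ exists.

Let $q$ range over the maps $z\mapsto z_l$ for $l\in B$ and the maps $h_k$ for $k\in A\setminus\{j\}$. Each $q$ is a submersion, and $ds$ is nonzero on $\ker Dq$ at $\bar z$. For $z_l$ this follows from the choice of $\xi$, and for $h_k$ from the surjectivity of $Dh$. Projecting $\nabla s$ onto $\ker Dq$ and rescaling gives smooth vector fields near $\bar z$ with
$$V_qq=0,\qquad V_qs=1.\tag{7}$$
From now on we use variations with $\mu_j^*(u_j)=f(\xi\cdot u_j)\,w$, where $f$ is a smooth function of one variable. Their other entries are arbitrary.

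*Step 2: eliminating $\eta$.* In Case 1, let $\nu$ be the projection of $\zeta$ onto the orthogonal complement of $\operatorname{im}(Dg^*\circ h)$, and set $\Lambda\dot R=\nu\cdot\dot R_1$.

In Case 2, $Dg$ has full column rank. With $Dg^+=(Dg^\top Dg)^{-1}Dg^\top$, set
$$\Lambda\dot R=\operatorname{div}(\gamma\,Dg^+\dot R_1)-\dot R_2.$$
Note that $Dg^+(Dg^*\circ h)=(Dh)^{-1}$.

By (4) and (5), $\eta$ cancels in both cases. Near $\bar z$ we obtain
$$\Lambda\dot R=\sum_{i=0}^Mc_i\,f^{(i)}(s)+\sum_q\sum_{r=1}^{t_q}a_{q,r}\,(f_{q,r}\circ q).\tag{8}$$
Here $\Lambda$ is a linear differential operator of order at most $M$, and $c_M$ vanishes nowhere. The operator and the smooth coefficients $c_i,a_{q,r}$ do not depend on the variation, while the smooth functions $f_{q,r}$ do. In Case 1, $M=0$ and $c_0=|\nu|^2$. In Case 2, $M=1$ and $c_1=\gamma\,ds(Dg^+\zeta)$, which equals $\gamma(\bar z)\,\xi\cdot a_j$ at $\bar z$.

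*Step 3: eliminating the other feature maps.* Order the maps $q$, and take the first with $t_q>0$. If $a_{q,1}$ vanishes identically on the current open set, delete its term. Otherwise, shrink the set so that $a_{q,1}$ has no zero, and apply
$$V_q-\frac{V_qa_{q,1}}{a_{q,1}}$$
to (8). By (7), the form of (8) is preserved, with these changes:

- The first term belonging to $q$ disappears, and each other term belonging to $q$ remains a single term.
- By the chain rule, each term belonging to a later $q'$ becomes at most $e+1$ terms belonging to $q'$.
- The number $M$ increases by one, and the leading coefficient is unchanged.

After finitely many steps $t_q=0$, and we move to the next map. The process ends with a nonempty open set $U_0$ and an operator $\Lambda$ of order at most $M$ such that
$$\Lambda\dot R=\sum_{i=0}^Mc_i\,f^{(i)}(s)\quad\text{on }U_0,\qquad c_M\text{ nowhere zero}.\tag{9}$$

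*Step 4: the contradiction.* Apply Lemma 13 to $U_0$ with $N=M+\tau+2$, and put $s_0=s(z^0)$. The polynomials $(x-s_0)^{M+r}$ with $1\le r\le\tau+1$ span a space of dimension $\tau+1$. So for some nonzero $f$ in this space, the jet of $\mu_j^*$ lies in $H$. Complete $\mu_j^*$ to a variation with $J^{N-1}\dot R(z^0)=0$.

Let $M+r$ be the order of vanishing of $f$ at $s_0$, and let $V$ be any of the fields $V_q$. Apply $V^r$ to (9) and evaluate at $z^0$. The left side is zero, because $V^r\Lambda$ has order at most $N-1$. The right side is $c_M(z^0)f^{(M+r)}(s_0)\ne0$. ∎

**Proof of Theorem 7(a)** Fix a learned component $\mathcal Z_B$. On it, $h$ is a smooth map into the ambient true latent space. Let $O_l\subseteq\mathcal Z_B$ be the open set where $\partial h_j/\partial z_l\ne0$. We first show that these sets are pairwise disjoint.

Under (D), Lemma 11 shows that $h$ maps $\mathcal Z_B$ diffeomorphically onto some $\mathcal Z_A^*$. Distinct components meet in null sets, so equality of distributions gives
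$$\pi_B\gamma=\pi_A^*(\gamma\circ h)|\det Dh|.$$
The determinant has constant sign. If $j\notin A$, then $h_j=0$ on $\mathcal Z_B$. Otherwise Lemma 12(ii) applies.

Under (S), suppose $O=O_l\cap O_{l'}$ is nonempty for some $l\ne l'$. Let $\lambda$ be the distribution in (S). Then $h_\#\lambda$ is absolutely continuous with respect to the true prior. Shrink $O$ so that it meets no other learned component. Every nonempty open subset of $O$ then has positive $\lambda$-mass.

The points lying in exactly one true component form an open set of full prior measure. After shrinking $O$ again, $h(O)$ therefore lies in one component $\mathcal Z_A^*$ and meets no other. Since $h(O)$ is not null, Sard's theorem gives an open subset of $O$ on which $h$ is a submersion into $\mathcal Z_A^*$. We have $j\in A$, because $h_j$ is nonconstant there. This contradicts Lemma 12(i).

So the $O_l$ are disjoint. Near any point of $O_l$, the function $h_j$ thus depends only on $z_l$, and so does $\partial h_j/\partial z_l$. Fix $z\in O_l$ and consider the connected slice $\{z'\in\mathcal Z_B:z'_l=z_l\}$. The subset where $\partial h_j/\partial z_l$ equals its value at $z$ is nonempty, closed and open. Hence the whole slice lies in $O_l$. Slices belonging to different blocks intersect, so at most one $O_l$ is nonempty. ∎

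**Proof of Theorem 7(b)** Let $C_l$ be the set of $j$ for which $h_j$ is nonconstant on $\mathcal Z_{\{l\}}$. Let $\varphi_l$ be the restriction of $(h_j)_{j\in C_l}$ to that subspace.

By Lemma 11, $h$ maps each $\mathcal Z_B$ diffeomorphically onto some $\mathcal Z_A^*$. On $\mathcal Z_B$, the function $h_j$ is zero for $j\notin A$. For $j\in A$, part (a) makes it a nonconstant function of exactly one block. Thus $A$ is the disjoint union of the $C_l$ with $l\in B$, and $h|_{\mathcal Z_B}$ is the product of the corresponding $\varphi_l$. Since the product is a diffeomorphism, so is each factor. In particular, each $C_l$ is nonempty.

The injective map $Dh(0)$ sends $\mathcal Z_{\{l\}}$ onto $\mathcal Z^*_{C_l}$, so all the sets $C_l$ are pairwise disjoint. The bijection of components shows that they cover the true mechanisms, and it gives the stated bijection of activation sets.

Equation (2) holds on $\mathcal Z_B$ for $l\in B$. If $l\notin B$, then $C_l\cap A=\emptyset$, so $(h_j)_{j\in C_l}$ vanishes on $\mathcal Z_B$, including at the origin. Hence $\varphi_l(0)=0$, and (2) holds in this case too.

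If $p_g=p_{g^*}$, then $h$ carries $\mathcal N_B$ to the standard Gaussian on $\mathcal Z_A^*$. Each $\varphi_l$ therefore preserves the standard Gaussian. A diffeomorphism of $\mathbb R$ is monotone, so in the scalar case comparing distribution functions gives $\varphi_l=\pm\mathrm{id}$. ∎

### A.4. Proof of Corollary 8

By Lemma 11, $h$ maps component $i$ diffeomorphically onto component $\sigma(i)$ for a permutation $\sigma$. It therefore maps their intersection $\mathcal Z_{\{T\}}$ diffeomorphically onto $\mathcal Z^*_{\{T\}}$. Corresponding blocks consequently have equal dimensions.

On component $i$, Theorem 7(a) makes $h_{G_{\sigma(i)}}$ a function of one block. It is surjective and vanishes on $\mathcal Z_{\{T\}}$, so it has the form $\varphi_i(z_{G_i})$ with $\varphi_i(0)=0$. The formula also holds on the other components, where both sides vanish.

The Jacobian of $h$ on component $i$ is block triangular, so $\varphi_i$ is a surjective local diffeomorphism. For each $a$, the set $\varphi_i^{-1}(a)\times\mathbb R^{d_T}$ is the preimage of $\{a\}\times\mathbb R^{d_T}$ under a diffeomorphism, and is thus connected. Since $\varphi_i^{-1}(a)$ is discrete, $\varphi_i$ is injective.

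If $T$ satisfies the hypotheses, then $h_T$ depends on one block on each component. It is nonconstant on $\mathcal Z_{\{T\}}$, so that block is $z_T$. Take $\psi=h_T|_{\mathcal Z_{\{T\}}}$. ∎

### A.5. Proof of Proposition 9

Call mechanism $k$ *tangent* at $u$ if $\operatorname{im}Q_k(u)\subseteq\operatorname{im}Dg^*(u)$. Non-tangency is an open condition, and $j$ is tangent on an open set. Shrink this set until a fixed set $I\ni j$ of mechanisms is tangent throughout and the others are nowhere tangent. Fix a point $u^0$ in it.

Introduce independent variables $y_k$ and $P_k$ in place of $m_k^*$ and $Dm_k^*$. The Jacobian $Dg^*$ becomes the analytic matrix $G(u,y,P)$ with blocks
$$G_k=\partial_{u_k}F^*(u,y)+Q_k(u,y)P_k.$$
We work near the base point corresponding to $u^0$. There $G$ has full column rank, and $\operatorname{im}Q_k\not\subseteq\operatorname{im}G$ for $k\notin I$.

Tangency of the mechanisms in $I$ is the vanishing of analytic minors along the product of the graphs of the $J^1m_k^*$. Apply analytic freeness to one factor at a time, with the other arguments fixed. This shows that the minors vanish on a full neighborhood of the base point.

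We claim that $\operatorname{im}Q_i\subseteq\operatorname{im}G_I$ for $i\in I$, where $G_I=(G_k)_{k\in I}$. Suppose a column of $Q_i$ equals $Ga$, with $a_k\ne0$ for some $k\notin I$. Choose $b$ with $Q_kb\notin\operatorname{im}G$, and replace $P_k$ by $P_k+\varepsilon ba_k^\top$ for a small $\varepsilon\ne0$. The column remains tangent, so for some $a'$,
$$Ga=Ga'+\varepsilon(a_k\cdot a'_k)\,Q_kb.$$
This forces $a_k\cdot a'_k=0$ and then $a'=a$, contradicting $a_k\ne0$.

Consequently, the derivative of $F^*$ in the variables $(u_I,y_I)$ has image $\operatorname{im}G_I$. Choose a linear map $\Pi$ such that, at the base point, $\Pi G$ is the projection onto the blocks in $I$. Then
$$\Theta(u,y)=\big(\Pi F^*(u,y),\,u_{A\setminus I},\,y_{A\setminus I}\big)$$
is locally an analytic submersion. Since $\Pi$ is injective on $\operatorname{im}G_I$, we have $\ker D\Theta\subseteq\ker DF^*$. Hence $F^*=\Psi\circ\Theta$ locally, for an analytic map $\Psi$.

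The coordinates $z'=(\Pi g^*(u),u_{A\setminus I})$ have identity Jacobian at $u^0$. In these coordinates, the generator is
$$\Psi\big(z',(m_k^*(z'_k))_{k\in A\setminus I}\big).$$
Choose $k\in A\setminus\{j\}$ and a matrix $S\ne0$. Substitute $z'_j=z_j+Sz_k$ and $z'_l=z_l$ for $l\ne j$. Because $j\in I$, the generator retains the form (1). The resulting map $h:z\mapsto u$ has $\partial h_j/\partial z_j=\mathrm{Id}$ and $\partial h_j/\partial z_k=S$ at the base point. ∎

### A.6. Proof of Corollary 10

Let $b$ bound the widths. In Step 2 of the proof of Lemma 12 there are at most $2e$ maps $q$, and each has $t_q\le(e+1)b$. Each elimination in Step 3 lowers the current $t_q$ by one and multiplies the later ones by at most $e+1$. The final $M$ is therefore bounded in terms of $e$ and $b$.

By (6), $\tau$ is bounded in terms of $e$ and the coupling types. The proof uses algebraic independence only up to order $M+\tau+2$, so we take $N$ to be an upper bound for this number.

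For polynomial maps of a given degree at least $N$, the derivatives of orders $1,\dots,N$ at a fixed point are a surjective linear function of the coefficients. For almost every choice of coefficients, they are therefore algebraically independent at all rational points. ∎
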